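# Random Discretization of Distributionally Robust Optimization with Matrix Moment Constraints: A Short Proof of Exponential Convergence under Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main convergence theorem of Xu, Liu and Sun states that the optimal value of the sampled Lagrange dual of a moment constrained distributionally robust optimization (DRO) problem converges with exponentially small error probability. Their argument applies to a continuous Lagrangian on a compact set of decisions and multipliers. We prove the theorem in this setting with one finite subcover and one union bound. The Hölder and moment generating function conditions are dropped, and the sampling distribution needs only full support. After a change of variables, the same proof allows unrestricted multipliers, provided that the decision set is compact, the moment functions are continuous and the authors' homogeneous system has only the zero solution. Two examples show that, for unrestricted multipliers, the printed theorem fails if either of the last two conditions is omitted. Noncompact decision sets are covered when the support is compact and the data have a common modulus of continuity.

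**Key Words.** Matrix moment constraints, random discretization, exponential convergence, finite subcover, unbounded Lagrange multipliers

## 1 Introduction

A decision maker who knows only some moments of an uncertain quantity may hedge against every distribution that is consistent with them. This leads to the DRO problem

$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P[f(x,\xi)],\tag{1.1}$$

where $X\subset\mathbb R^n$ and $\Xi\subset\mathbb R^k$ are nonempty and closed, $f$ is continuous, and $\mathcal P$ consists of the probability measures on $\Xi$ with

$$\mathbb E_P[\Psi_i(\xi)]=0\ \ (i=1,\dots,p),\qquad \mathbb E_P[\Psi_i(\xi)]\preceq0\ \ (i=p+1,\dots,q).\tag{1.2}$$

Each $\Psi_i$ is a measurable map into the symmetric $n_i\times n_i$ matrices.

Xu, Liu and Sun [15] dualize the inner problem and replace $\Xi$ by $N$ independent samples. Their main convergence result, [15, Theorem 3.1], says that the probability of a given error in the optimal value decays exponentially in $N$. The proof approximates the supremum over $\Xi$ by a conditional value at risk and controls that approximation by the tail estimates of [1]. It then passes to a sample average and applies the uniform large deviation theorem of [12].

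Other routes to such estimates come from the scenario approach of Calafiore and Campi [3]. For convex programs, Mohajerin Esfahani, Sutter and Lygeros [7] bound the optimal value by way of chance constraints. Ramponi [9] and Pérez-Aros [8] prove almost sure consistency. Two works are closest to ours:

- Assif, Chatterjee and Banavar [2] treat nonconvex minimax problems. They show that a tail probability is bounded away from zero on a compact decision set, and obtain finite sample bounds through covering numbers in the supremum norm.
- Wang and Jungers [14] treat convex problems. They find finitely many decisive scenarios by Helly's theorem, use a union bound to place a sample near each, and finish with a Lipschitz sensitivity estimate.

One can also show that the samples form a fine net of a compact support, as in [10], and then use a modulus of continuity. For moment ambiguity sets, discretization errors are quantified through Hoffman type bounds in [4, 5].

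Our aim is a proof in which no approximation error has to be estimated. Fix a level $t$ below the optimal value. The inequalities "Lagrangian $\le t$", indexed by $\xi\in\Xi$, have no common solution, and it suffices to show that the samples detect this. The contributions are as follows.

- We prove the theorem of [15] in the setting of its original proof, namely a continuous Lagrangian on a compact feasible set, assuming only that the samples have support $\Xi$ (Theorem 3.1(a)). The proof needs no large deviation theorem, covering number, convexity or modulus of continuity.
- The same proof handles unrestricted multipliers when $X$ is compact, the $\Psi_i$ are continuous and condition (c) of [15, Proposition 2.4] holds (Theorem 3.1(b)). Some such hypotheses are unavoidable: read literally, with unrestricted multipliers, the printed theorem is false (Examples 2.1 and 2.2).
- For completeness, we remove compactness of the feasible set when $\Xi$ is compact and the data have a common modulus of continuity in $\xi$ (Proposition 3.1). This covers every feasible set on which the assumptions of [15] hold.

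The ingredients are classical. The finite subcover goes back at least to Wald's consistency proof [13] and is familiar in semi-infinite programming [6]. The union bound is the one in [14, Lemma 5]. Our change of variables is the usual compactification of a cone by its directions [11, Chapter 3]. What we add is the observation that these devices alone prove the theorem. Unlike [2, 7, 14], we do not seek explicit sample sizes, and the results of [15] on duality, stationary points and algorithms are not discussed.

As for notation, $\mathcal S^n$ denotes the symmetric $n\times n$ matrices and $\mathcal S^n_+$ the positive semidefinite ones. The cone of multipliers is
$$\mathcal K:=\mathcal S^{n_1}\times\cdots\times\mathcal S^{n_p}\times\mathcal S_+^{n_{p+1}}\times\cdots\times\mathcal S_+^{n_q}.$$
We write $\Psi:=(\Psi_1,\dots,\Psi_q)$ and $\Lambda\circ\Psi:=\sum_i\operatorname{trace}(\Lambda_i\Psi_i)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Open subsets of a set are understood in the relative topology.

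## 2 Lagrange dual and boundedness of the multipliers

Let $\xi^1,\xi^2,\dots$ be independent samples from a probability measure $\mu$ with support $\Xi$. Thus every nonempty open subset of $\Xi$ has positive measure. For $z=(x,\Lambda)\in X\times\mathcal K$, put

$$h(z,\xi):=f(x,\xi)-\Lambda\circ\Psi(\xi),\qquad v(z):=\sup_{\xi\in\Xi}h(z,\xi),\qquad v_N(z):=\max_{1\le j\le N}h(z,\xi^j).$$

Over a nonempty feasible set $Z\subset X\times\mathcal K$, the dual problem and its discretization have the optimal values

$$\vartheta:=\inf_{z\in Z}v(z),\qquad \vartheta_N:=\inf_{z\in Z}v_N(z).\tag{2.3}$$

Clearly $\vartheta_N\le\vartheta$. Since $v_N$ is continuous in $z$, its infimum may be taken over a countable dense subset of $Z$, so $\vartheta_N$ is measurable.

The conclusion of [15, Theorem 3.1] is that for every $\epsilon>0$ there are $C,\beta>0$ such that

$$\operatorname{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)\le Ce^{-\beta N}\tag{2.4}$$

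for large $N$. This presupposes that $\vartheta$ is finite. The hypotheses, [15, Assumption 3.2], are finiteness of $v$, continuity of the distribution $\mu$, two moment generating function conditions, and the bounds

$$|h(z,\xi')-h(z,\xi'')|\le C_1\|\xi'-\xi''\|^{\nu_1}\qquad(\xi',\xi''\in\Xi),\tag{2.5}$$

$$\mu\{\xi:\|\xi-\xi_0\|<\delta\}\ge C_2\delta^{\nu_2}\qquad(\xi_0\in\Xi,\ 0<\delta<\delta_0),\tag{2.6}$$

with positive constants $C_1,C_2,\nu_1,\nu_2,\delta_0$.

The choice of $Z$ needs care. The problems in [15] are written with $Z=X\times\mathcal K$, and the conditions on $h$ are imposed only at optimal multipliers. The proof, however, invokes [15, Lemma 3.1], which concerns a continuous function and a compact feasible set. It therefore applies when $Z$ is compact and $h$ is continuous on $Z\times\Xi$.

To bound the optimal multipliers, [15, Proposition 2.4] uses the condition

$$D\in\mathcal K,\quad D\circ\Psi(\xi)\ge0\ \text{ for all }\xi\in\Xi\quad\Longrightarrow\quad D=0.\tag{2.7}$$

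This condition holds whenever, for some $x$, the function $v(x,\cdot)$ attains a finite minimum over $\mathcal K$ on a bounded set of minimizers. Indeed, any $D$ on the left of (2.7) satisfies $v(x,\Lambda+\tau D)\le v(x,\Lambda)$ for all $\tau\ge0$.

The next two examples show that, for $Z=X\times\mathcal K$, the assumptions of [15] can replace neither (2.7) nor continuity of $\Psi$. In both, $X=\{0\}$, $f\equiv0$, $p=0$, $q=1$ and $\mu$ is uniform on $\Xi=[0,1]$. In both, $\Psi$ is bounded, $\Lambda=0$ is optimal, and $h$ vanishes identically at every optimal multiplier. Hence [15, Assumption 3.2] holds.

**Example 2.1 (Affine moment function without (2.7))** Let
$$\Psi(\xi)=\begin{pmatrix}0&\xi\\ \xi&-1\end{pmatrix},\qquad \Lambda=\begin{pmatrix}a&b\\ b&c\end{pmatrix}\succeq0.$$
Then $h=c-2b\xi$ and $v=c+2\max(-b,0)$. So $\vartheta=0$, and the optimal multipliers are those with $c=0$, which forces $b=0$. Taking $a=b^2$, $c=1$ and $b>0$ gives $v_N=1-2b\min_j\xi^j$. Letting $b\to\infty$ shows that $\vartheta_N=-\infty$ almost surely, for every $N$.

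**Example 2.2 (Discontinuous moment function with (2.7))** Let $\Psi(0)=-1$ and $\Psi(\xi)=1$ for $\xi>0$. Then (2.7) holds and $v=\Lambda$ for $\Lambda\ge0$. So $\vartheta=0$, and $0$ is the only optimal multiplier. Almost surely $v_N=-\Lambda$, and again $\vartheta_N=-\infty$.

## 3 Convergence analysis of the randomization method

### 3.1 Optimal value and optimal solutions

We begin with a general system of inequalities indexed by $\Xi$.

**Lemma 3.1 (Sampling detects infeasibility)** *Let $Y$ be a nonempty compact metric space and let $G:Y\times\Xi\to\mathbb R$ be continuous. Assume that for every $y\in Y$ there is $\xi\in\Xi$ with $G(y,\xi)>0$. Let $E_N$ be the event that some $y\in Y$ satisfies $G(y,\xi^j)\le0$ for all $j=1,\dots,N$. Then there are $m,\beta>0$ such that $\operatorname{Prob}(E_N)\le me^{-\beta N}$ for all $N\ge1$.*

The event $E_N$ is measurable: it is the projection of a closed subset of $Y\times\Xi^N$ along the compact factor $Y$, and hence is closed.

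**Proof.** By continuity, each $y$ has an open neighborhood $V_y$ and a nonempty open set $U_y\subset\Xi$ such that $G>0$ on $V_y\times U_y$. Choose $V_{y_1},\dots,V_{y_m}$ covering $Y$, and let $\beta:=\min_i\mu(U_{y_i})>0$. If $y$ satisfies the sampled inequalities and $y\in V_{y_i}$, then no sample lies in $U_{y_i}$. Therefore
$$\operatorname{Prob}(E_N)\le\sum_{i=1}^m\big(1-\mu(U_{y_i})\big)^N\le me^{-\beta N}.\qquad\blacksquare$$

**Theorem 3.1 (Exponential convergence of the optimal value)** *Let $\vartheta$ be finite, and assume one of the following:*

*(a) $Z$ is compact and $h$ is continuous on $Z\times\Xi$;*

*(b) $Z=X\times\mathcal K$, $X$ is compact, $\Psi$ is continuous and (2.7) holds.*

*Then for every $\epsilon>0$ there are $C,\beta>0$ such that (2.4) holds for all $N\ge1$.*

**Proof.** Let $t:=\vartheta-\epsilon/2$. Since $v\ge\vartheta>t$ on $Z$,

$$\text{for every }z\in Z\text{ there is }\xi\in\Xi\text{ with }h(z,\xi)>t.\tag{3.8}$$

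Since $\vartheta_N\le\vartheta$, the event $|\vartheta_N-\vartheta|\ge\epsilon$ implies $\vartheta_N<t$, and hence that

$$\text{some }z\in Z\text{ satisfies }h(z,\xi^j)\le t\text{ for all }j=1,\dots,N.\tag{3.9}$$

*Case (a).* Apply Lemma 3.1 with $Y=Z$ and $G=h-t$. Its hypothesis is (3.8), and $E_N$ is the event (3.9).

*Case (b).* Apply Lemma 3.1 with
$$Y:=X\times\{D\in\mathcal K:\|D\|\le1\},\qquad G(x,D,\xi):=(1-\|D\|)\big(f(x,\xi)-t\big)-D\circ\Psi(\xi).$$
The map $T(x,\Lambda):=\big(x,\Lambda/(1+\|\Lambda\|)\big)$ is a homeomorphism from $Z$ onto the part of $Y$ where $\|D\|<1$, and
$$G(T(z),\xi)=\frac{h(z,\xi)-t}{1+\|\Lambda\|}.$$
So the hypothesis of the lemma follows from (3.8) where $\|D\|<1$, and from (2.7) where $\|D\|=1$. The same identity shows that (3.9) implies $E_N$. ∎

This completes the proof of the main theorem. We add two comments.

First, if (2.5) holds on $Z$, then $h$ is continuous on $Z\times\Xi$, because
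$$|h(z,\xi)-h(z_0,\xi_0)|\le C_1\|\xi-\xi_0\|^{\nu_1}+|h(z,\xi_0)-h(z_0,\xi_0)|.$$
Thus case (a) contains the theorem of [15] on a compact feasible set, even if $\Psi$ is only measurable.

Second, neither case requires $\Xi$ to be bounded or $\mu$ to be continuous. The samples need only hit $m$ fixed open sets. They do not have to approximate the whole support.

The proof also gives a rate for the optimal solutions.

**Corollary 3.1 (Convergence of the optimal solutions)** *Under the hypotheses of Theorem 3.1, let $O$ be an open subset of $Z$ that contains all minimizers of $v$ over $Z$. Then there are $C,\beta>0$ such that, outside an event of probability at most $Ce^{-\beta N}$, all minimizers of $v_N$ over $Z$ lie in $O$.*

**Proof.** We may assume $O\ne Z$. Define $Y$, $G$ and $T$ as above with $t=\vartheta$, taking $T$ to be the identity in case (a). Since $v>\vartheta$ on $Z\setminus O$, Lemma 3.1 applies on the compact set $Y\setminus T(O)$. Any minimizer $z$ of $v_N$ satisfies $h(z,\xi^j)\le\vartheta_N\le\vartheta$ for all $j$. So if $z\notin O$, the event $E_N$ occurs. ∎

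**Remark 3.1 (The exponent)** The argument of Lemma 3.1 yields the exact exponential rate. Let $A_y:=\{\xi:G(y,\xi)>0\}$ and $\rho:=\inf_y\mu(A_y)$, so that $\rho\ge\beta>0$. Considering one $y$ at a time gives $\operatorname{Prob}(E_N)\ge(1-\rho)^N$, as in the proof of [2, Theorem 2.3].

Conversely, let $0<r<\rho$. By inner regularity, choose a compact set $U_y\subset A_y$ with $\mu(U_y)>r$. By compactness of $U_y$, there is an open neighborhood $V_y$ of $y$ with $G>0$ on $V_y\times U_y$. The proof of the lemma then gives $\operatorname{Prob}(E_N)\le m(1-r)^N$, with $m$ depending on $r$. Hence $\operatorname{Prob}(E_N)^{1/N}\to1-\rho$.

In case (a), $v_N$ attains its minimum, so the choice $G=h-\vartheta+\epsilon$ gives
$$\lim_{N\to\infty}\operatorname{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)^{1/N}=\sup_{z\in Z}\mu\{\xi:h(z,\xi)\le\vartheta-\epsilon\}.$$

### 3.2 Noncompact decision sets

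The model (1.1) allows $X$ to be merely closed, although the proof in [15] does not. To cover this case, we apply Lemma 3.1 with $Y=\Xi$, which recovers the standard net argument (see, e.g., [10]).

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(\delta)\to0$ as $\delta\downarrow0$. We say that a map $\phi$ on $\Xi$ has *modulus* $\omega$ if $\|\phi(\xi')-\phi(\xi'')\|\le\omega(\|\xi'-\xi''\|)$ for all $\xi',\xi''\in\Xi$.

**Proposition 3.1 (Convergence on a compact support)** *Let $\vartheta$ be finite and $\Xi$ be compact, and assume one of the following:*

*(a) all the functions $h(z,\cdot)$, $z\in Z$, have modulus $\omega$;*

*(b) $Z=X\times\mathcal K$, (2.7) holds, and $\Psi$ and all the functions $f(x,\cdot)$, $x\in X$, have modulus $\omega$.*

*Then for every $\epsilon>0$ there are $C,\beta>0$ such that (2.4) holds for all $N\ge1$.*

**Proof.** Fix $\delta>0$ and apply Lemma 3.1 with $Y=\Xi$ and $G(y,\xi)=\delta-\|y-\xi\|$. Outside $E_N$, every point of $\Xi$ is within $\delta$ of a sample. It suffices to show that this implies $\vartheta_N>\vartheta-\epsilon$ when $\delta$ is small.

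*Case (a).* We have $v_N\ge v-\omega(\delta)$ on $Z$, so $\vartheta_N\ge\vartheta-\omega(\delta)$.

*Case (b).* By (2.7) and compactness,
$$\kappa:=\min_{D\in\mathcal K,\,\|D\|=1}\ \max_{\xi\in\Xi}\big(-D\circ\Psi(\xi)\big)>0.$$
Let $M:=\omega(\operatorname{diam}\Xi)$. Then $f(x,\xi)\ge v(x,0)-M\ge\vartheta-M$ for all $x$ and $\xi$, so $\kappa\|\Lambda\|\le v(z)-\vartheta+M$. If $\omega(\delta)\le\kappa$, it follows that for every $z\in Z$,
$$\begin{aligned}
v_N(z)-\vartheta&\ge v(z)-\vartheta-\omega(\delta)(1+\|\Lambda\|)\\
&\ge\Big(1-\frac{\omega(\delta)}{\kappa}\Big)\big(v(z)-\vartheta\big)-\omega(\delta)\Big(1+\frac M\kappa\Big)\ \ge\ -\omega(\delta)\Big(1+\frac M\kappa\Big).
\end{aligned}$$
In both cases the error bound tends to $0$ with $\delta$. ∎

Condition (2.6) forces the closed set $\Xi$ to be compact. Otherwise there would be infinitely many disjoint balls of radius $\delta_0/2$ centered in $\Xi$, each of mass at least $C_2(\delta_0/2)^{\nu_2}$. Hence (2.5) and (2.6) imply (2.4) for any feasible set $Z$, compact or not, on which (2.5) holds and $\vartheta$ is finite.

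## 4 Conclusion

For a continuous Lagrangian on a compact feasible set, the sampled dual value converges exponentially fast because finitely many open sets of scenarios certify any strict lower bound on the optimal value. When $X$ is compact and $\Psi$ is continuous, condition (2.7) extends this certificate to multipliers at infinity, so no bound on the multipliers has to be imposed. Examples 2.1 and 2.2 show that the assumptions of [15], made only at the optimal multipliers, do not suffice for that extension.
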